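# Attainable Oracle Inequalities for Log-concave Priors at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian linear regression with an arbitrary design of rank $d$, and ask which prediction risks can be attained by exponential weighting with a log-concave prior, at a temperature not exceeding the Bayesian one. We answer this question in the low-noise limit, at all signals simultaneously, up to a factor of order $\log^6 d$ and an additive constant. The attainable risks are given by a Gaussian functional of the subdifferentials of a single convex function. They are attained by maxima of anisotropic Moreau envelopes, for which we prove non-asymptotic oracle inequalities.

It follows that on every model, in the same limit and to the same accuracy, the best risk at relative temperature $\beta$ is the best risk of a penalized estimator plus a temperature term. This term is proportional to $\beta^{2/3}$ for the aggregate and to $\beta$ for the whole posterior. For finite models the result is non-asymptotic under a separation condition polynomial in $d$. As an application, we construct a log-concave prior whose Bayesian posterior contracts at the parametric rate, up to logarithms, around piecewise constant signals with well-spread and polynomially large jumps.

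**AMS subject classifications.** 62C20, 62F15, 62J05.

## 1 Introduction

### 1.1 Problem statement

We observe $X\theta_0$ in Gaussian white noise of known level $\sigma$, where $X\in\mathbb R^{n\times p}$ is a deterministic design of rank $d\ge2$. The loss is the prediction loss. Identifying the range of $X$ with $\mathbb R^d$, the data are
$$y=\mu+\sigma\xi,\qquad \mu=X\theta_0,\qquad \xi\sim\mathcal N(0,I_d).$$
A *model* is any non-empty set $\Theta\subset\mathbb R^d$, for instance the image under $X$ of the sparse vectors. No assumption is made on $X$.

Luu, Fadili and Chesneau [17] showed that a convex low-complexity penalty can be used either by minimizing or by averaging. Their two bounds differ by a term proportional to the dimension times the temperature. We want to know the true cost of averaging when the log-concave prior is chosen as well as possible.

### 1.2 Penalized estimators

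For a convex penalty $J$, the penalized estimator minimizes $\frac12|y-x|^2+\sigma J(x)$. Oymak and Hassibi [20] proved that its risk at $u$, divided by $\sigma^2$, is largest in the limit $\sigma\to0$, where it equals
$$\mathbb E\,\mathrm{dist}^2(G,\partial J(u)),\qquad G\sim\mathcal N(0,I_d).\tag{1.1}$$
Low noise is thus the least favourable regime for convex regularization, and in that regime the risk is read off the subdifferential.

### 1.3 Exponential Weighted Aggregation (EWA)

A *log-concave prior* is a non-zero measure $\pi$, possibly improper, with density $e^{-U}$ on an affine subspace, where $U$ is proper, closed and convex. For $\beta\in(0,1]$, the posterior and the aggregate are
$$\pi_y(dx)\propto\exp\Big(-\frac{|y-x|^2}{2\beta\sigma^2}\Big)\pi(dx),\qquad m(y)=\int x\,\pi_y(dx).$$
The value $\beta=1$ gives Bayes' rule. The temperature of [17] is $\beta\sigma^2/n$.

By Prékopa's theorem, a log-concave prior on $\theta$ with a proper posterior induces such a prior on $X\theta$. Every prior on $X\theta$ arises in this way.

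The prior with *potential* $V$ is $e^{-V(x)/(\beta\sigma)}dx$. Its posterior mode is the estimator penalized by $V$.

### 1.4 Oracle inequalities

We measure the posterior and the aggregate by
$$R_1(\pi,\mu)=\sigma^{-2}\,\mathbb E\int|x-\mu|^2\pi_y(dx),\qquad R_2(\pi,\mu)=\sigma^{-2}\,\mathbb E|m(y)-\mu|^2 .$$
Thus $R_2\le R_1$. Throughout, $q\in\{1,2\}$. A family $(\pi_\sigma)$ of log-concave priors, depending on $\sigma$ in any way, has *low-noise risk*
$$\rho_q(u)=\limsup_{\sigma\to0}R_q(\pi_\sigma,u).$$

The counterpart of (1.1) turns out to be the following. For a convex set $F$ and a symmetric matrix $A\succeq0$, put
$$D_A(F)=\mathbb E\,\mathrm{dist}^2(AG,F),\qquad \delta_{q,\beta}(F)=\inf_{A\succeq I}\big\{D_A(F)+\beta^2\operatorname{tr}A^{-2q}\big\}.\tag{1.2}$$
Both are $+\infty$ when $F$ is empty. We call $\delta_{q,\beta}(F)$ the *thermal dimension* of $F$. It is small when $F$ nearly contains a Gaussian vector that is much larger than the noise in most directions.

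### 1.5 Contributions

- **A characterization** (Theorem 4.1). The low-noise risks of log-concave priors are the functions $u\mapsto\delta_{q,\beta}(\partial J(u))$, with $J$ convex, in the following sense. Each such function is attained as an upper bound, up to constants. Conversely, the risk of every family of priors dominates one of them, up to a factor $C\log^6(2d)$ and an additive constant.
- **A temperature law** (Theorem 4.2). To the same accuracy, the best low-noise risk on any model is $\mathfrak d_0+\beta\,\mathfrak d_1$ for the posterior and $\mathfrak d_0+\beta^{2/3}\mathfrak d_2$ for the aggregate. The three coefficients depend only on the model. For well-separated finite models the law holds at a fixed noise level.
- **Non-asymptotic oracle inequalities** (Theorems 3.1 and 3.3) for explicit priors built from a convex penalty.
- **A prior for change points** (Corollary 4.4). Its Bayesian posterior has risk $O(k\log^4 n)$ at signals with $k$ constant pieces of comparable lengths, provided the jumps exceed $\sigma$ by a polynomial factor.

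### 1.6 Relation to previous work

The EWA with a convex penalty was analysed by Dalalyan, Grappin and Paris [9] for the $\ell_1$ and nuclear norms, and in [17] for gauges. The published lower bounds that we know of concern particular families of priors: the Laplace prior [7], continuous shrinkage priors [4], and Gaussian priors [1].

At zero temperature, (1.1) is closely related to the statistical dimension [2, 8]. Lower bounds from strong signals appear in [3], and the search for a best convex regularizer is studied in [23].

Moreau envelopes were introduced into posteriors for computational reasons [11]. Here they are used to reduce the risk. Whether a convex prior can preserve edges is a question raised by [16]. Our converse relies on a comparison theorem of Eldan and Lehec [12], and on the integration by parts that produces the temperature term in [9, 17].

### 1.7 Paper organization

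Section 2 gives basic properties of posteriors and of (1.2). Section 3 proves the oracle inequalities and a non-asymptotic converse. Section 4 derives the characterization and its applications. Appendix A states the results we quote, and Appendix B proves the key estimates behind the converse.

### 1.8 Notations

**Constants.** $C$ and $c$ are positive universal constants, and $L=\log(2d)$.

**Vectors and matrices.** We write $|x|_H^2=\langle Hx,x\rangle$. The matrices $A\wedge t$ and $A\vee t$ are defined spectrally. The vector $G$ is standard Gaussian and independent of everything else.

**Measures.** $W_2$ is the quadratic Wasserstein distance, and $\Sigma(y)$ is the covariance of $\pi_y$. We write $R_q(V,\mu)$ for the risk of the prior with potential $V$.

**Functions.** Convex functions are proper and closed. The $\varepsilon$-subdifferential is
$$\partial_\varepsilon f(x)=\{z:f(x)+f^*(z)-\langle z,x\rangle\le\varepsilon\}.$$
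We put $f^{[M]}(x)=\inf_v\{f(v)+M|x-v|\}$. Every affine minorant of $f$ with slope of norm at most $M$ also minorizes $f^{[M]}$. If there is one, $f^{[M]}$ is finite and $M$-Lipschitz. Moreover, $\partial f^{[M]}(u)\supset\{z\in\partial f(u):|z|\le M\}$.

**Scaling.** Replacing $x$ by $\sigma x$ and $V$ by $V(\sigma\,\cdot)/\sigma$ preserves subgradients and reduces any statement at a fixed noise level to $\sigma=1$.

## 2 Estimation with log-concave priors

### 2.1 Comparison of posteriors

In this subsection $\sigma=1$. By the triangle inequality, any two priors satisfy
$$\big|R_q(\pi,\mu)^{1/2}-R_q(\pi',\mu)^{1/2}\big|\le\big(\mathbb E\,W_2^2(\pi_y,\pi'_y)\big)^{1/2}.\tag{2.1}$$

**Lemma 2.1.** *Let $V,V'$ be convex potentials of at most quadratic growth, with $V'-\frac12|\cdot|_H^2$ convex for some $H\succeq0$. Let $(Z,Z')$ be the optimal coupling of their posteriors at $y$. Then*
$$\mathbb E|Z-Z'|^2+\tfrac12\mathbb E|Z-Z'|_H^2\le\mathbb E(V-V')(Z')-\mathbb E(V-V')(Z).$$

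*Proof.* The right side is $\beta$ times the sum of the two Kullback–Leibler divergences between the posteriors. Apply (A.1) to each. ∎

**Lemma 2.2.** *Let $\pi$ be a log-concave prior.*

1. *$\nabla m=\Sigma/\beta$ and $0\preceq\Sigma\preceq\beta I$. In particular, $m(y)$ and $y-m(y)$ are $1$-Lipschitz.*
2. *$y\mapsto\pi_y$ is $1$-Lipschitz for $W_2$, and $\mu\mapsto R_q(\pi,\mu)^{1/2}$ is $1$-Lipschitz.*
3. *On any bounded set, $R_q(\pi,\cdot)$ is a uniform limit of risks of priors whose potentials are smooth and convex with bounded Hessian.*

*Proof.* (1) Differentiate under the integral and use (A.2).

(2) Let $(Z,Z')$ be the optimal coupling of $\pi_y$ and $\pi_{y+h}$. Applying (A.1) in both directions gives $\mathbb E|Z'-Z|^2\le\langle h,\mathbb E(Z'-Z)\rangle$. Hence $\mathbb E|Z'-Z|^2$ and $\mathbb E|Z'-Z-h|^2$ are both at most $|h|^2$, which gives the two claims.

(3) The prior $\pi*\mathcal N(0,\tau I)$ has a smooth convex potential with Hessian at most $(\beta/\tau)I$. Its posterior is the law of
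$$\frac{\beta Z+\tau y}{\beta+\tau}+\Big(\frac{\beta\tau}{\beta+\tau}\Big)^{1/2}G,$$
where $Z$ follows the posterior of $\pi$ at temperature $\beta+\tau$. As $\tau\to0$, this law tends to $\pi_y$ in $W_2$ by dominated convergence. By (2) and (2.1) the risks converge pointwise. Their square roots are $1$-Lipschitz, so the convergence is locally uniform. ∎

### 2.2 Calculus with the thermal dimension

**Lemma 2.3.** *Let $F,F'$ be closed convex sets.*

1. *If $A^2\preceq A'^2$, then $D_A(F)\le D_{A'}(F)$. In particular, $\mathrm{dist}^2(0,F)\le D_A(F)$. The map $A\mapsto D_A(F)^{1/2}$ is $1$-Lipschitz in Frobenius norm, and for $t>0$,*
$$D_{tA}(tF)=t^2D_A(F),\qquad D_{A+A'}(F+F')^{1/2}\le D_A(F)^{1/2}+D_{A'}(F')^{1/2}.$$
2. *Imposing $A\preceq dI$ in (1.2) increases the infimum by at most $1$.*
3. *If $A\preceq dI$, $D_A(F)\le t$ and $M\ge\sqrt t+5d^{3/2}$, then $D_A(\{z\in F:|z|\le M\})\le3t+4$.*
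4. *If $A_k\to A$ and the outer limit of the sets $F_k$ lies in $F$, then $D_A(F)\le\liminf D_{A_k}(F_k)$.*

*Proof.* (1) follows from (A.3) and the triangle inequality. For (2), replace $A$ by $A\wedge d$. Assertion (4) is Fatou's lemma.

For (3), the projection $z_0$ of $0$ on $F$ has norm at most $\sqrt t$. When $|G|\le5\sqrt d$, the projection of $AG$ therefore has norm at most $M$. On the complementary event we use the point $z_0$, together with
$$\mathbb P(|G|>5\sqrt d)\le d^{-6},\qquad\mathbb E|G|^4\le3d^2.\tag{2.2}$$
∎

## 3 Oracle inequalities for a general penalty

### 3.1 Oracle inequality with one metric

For a convex function $J$ and a matrix $A\succeq I$, define the Moreau envelope
$$V_A(x)=\min_v\Big\{2J(v)+\frac{|A(x-v)|^2}{2\beta\sigma}\Big\}.\tag{3.1}$$

**Theorem 3.1.** *For every $\sigma>0$, $\beta\in(0,1]$ and $\mu\in\mathbb R^d$,*
$$R_q(V_A,\mu)^{1/2}\le\inf_u\Big\{\frac{|\mu-u|}\sigma+3D_A(\partial J(u))^{1/2}\Big\}+\big(2\beta^2\operatorname{tr}A^{-2q}\big)^{1/2}.$$

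**Remark 3.2.**

1. A gauge $J_0$ on the parameters enters through $J(x)=\min\{J_0(\theta):X\theta=x\}$. Then $\partial J(X\theta)$ contains every $z$ in the range of $X$ with $X^\top z\in\partial J_0(\theta)$.
2. In our units, the temperature term of [9, 17] is of order $\beta p$. For the smoothed prior, the choice $A=I$ already gives a term of order $\beta^2d$.

*Proof.* Take $\sigma=1$. By Lemma 2.2(2), it suffices to treat $\mu=u$. After a translation, we may assume that $u=0$, $J(0)=0$ and $F=\partial J(0)\neq\emptyset$.

Put $H=A^2/\beta\succeq I$ and $V'=\frac12|\cdot|_H^2$. Taking $v=0$ in (3.1), and then using $2J\ge\langle z,\cdot\rangle$, gives
$$0\le V'(x)-V_A(x)\le\tfrac12|x-H^{-1}z|_H^2\qquad\text{for all }z\in2F.\tag{3.2}$$

Fix $y$, and let $(Z,Z')$ be the optimal coupling of the posteriors of $V_A$ and $V'$. Write the Euclidean projection of $HZ'$ on $2F$ as $z=HZ'-e$. Lemma 2.1 and (3.2) yield
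$$\mathbb E|Z-Z'|^2+\tfrac12\mathbb E|Z-Z'|_H^2\le\tfrac12\mathbb E|Z-Z'+H^{-1}e|_H^2 .$$
The terms $|Z-Z'|_H^2$ cancel, leaving
$$\mathbb E|Z-Z'|^2\le\mathbb E\langle Z-Z',e\rangle+\tfrac12\mathbb E|e|^2 .$$
Hence $\mathbb E|Z-Z'|^2\le\frac94\mathbb E|e|^2$.

Given $y$, the vector $Z'$ has law $\mathcal N((I+H)^{-1}y,\beta(I+H)^{-1})$. When $y=\xi$, the vector $HZ'$ is therefore centred Gaussian, with covariance at most $I+\beta H\preceq4A^2$. By (A.3), the average of $|e|^2$ over $y$ and $Z'$ is at most $4D_A(F)$. So the right side of (2.1) is at most $3D_A(F)^{1/2}$.

Finally,
$$R_2(V',0)=\operatorname{tr}(I+H)^{-2}\le\beta^2\operatorname{tr}A^{-4},$$
$$R_1(V',0)=R_2(V',0)+\beta\operatorname{tr}(I+H)^{-1}\le2\beta^2\operatorname{tr}A^{-2}.\qquad∎$$

### 3.2 Oracle inequality with a variable metric

The best matrix in (1.2) depends on the signal. Mixing the priors of Theorem 3.1 would in general destroy log-concavity, but taking a maximum of their potentials preserves it.

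**Theorem 3.3.** *Let $J$ be convex and $\Lambda$-Lipschitz. Let $A_1,\dots,A_N\succeq I$, let $\chi_1,\dots,\chi_N$ be convex and $2$-Lipschitz, and put*
$$V=\max_i\,(V_{A_i}+\chi_i).$$
*Suppose that $u$ and $j$ satisfy*
$$\chi_j(u)\ge\chi_i(u)+34\sigma(d+\Lambda^2)\qquad\text{for all }i\ne j.\tag{3.3}$$
*Then, for every $\mu$,*
$$R_q(V,\mu)^{1/2}\le\frac{|\mu-u|}\sigma+3D_{A_j}(\partial J(u))^{1/2}+\big(2\beta^2\operatorname{tr}A_j^{-2q}\big)^{1/2}+3 .$$

The bound does not depend on $N$.

*Proof.* Take $\sigma=1$ and $\mu=u$. Each $V_{A_i}$ is $2\Lambda$-Lipschitz and lies between $2J-2\Lambda^2$ and $2J$.

Let $(Z,Z')$ be the optimal coupling of the posteriors of $V$ and $V_{A_j}$. Expectations now include $y$. By Lemma 2.1, the posterior of $V_{A_j}$ is within $W_2$-distance $2\Lambda$ of that of the flat prior, whose risk $R_1$ is at most $2d$. Thus
$$\mathbb E|Z'-u|^2\le4d+8\Lambda^2 .$$

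Write $V-V_{A_j}=\chi_j+\psi$. By (3.3) and the inequality $(a-b)_+\le a^2/(4b)$,
$$0\le\psi(x)\le\big(4|x-u|-16d-32\Lambda^2\big)_+\le\frac{|x-u|^2}{4d+8\Lambda^2}.$$
Put $w^2=\mathbb E|Z-Z'|^2$. Lemma 2.1 gives
$$w^2\le\mathbb E[\chi_j(Z')-\chi_j(Z)]+\mathbb E\psi(Z')\le2w+1,$$
so $w\le3$. Conclude with (2.1) and Theorem 3.1. ∎

### 3.3 A converse inequality

A small risk forces the approximate subdifferential of the potential to have small thermal dimension.

**Theorem 3.4.** *Let $V$ be smooth and convex with bounded Hessian. Suppose that $R_q(V,\mu)\le r^2$ and $M\ge r+11d^{3/2}$. Then $V^{[M]}$ is finite, and the set $F=\partial_{3\sigma M^2}V^{[M]}(\mu)$ satisfies*
$$\delta_{q,\beta}(2F)\le CL^6(1+r^2).$$

*Proof.* Take $\sigma=1$ and $y=\mu+\xi$. Put $b_y=y-m(y)$ and $F_y=\partial_{2d}V(m(y))$. Proposition B.1 shows that $b_y\in F_y$. It also provides $K\le CL^{3/2}$ and the matrices
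$$A_y=\big(\beta K^{-1}\Sigma(y)^{-1/2}\big)\wedge d .$$
Together with Lemma B.2, it gives
$$\mathbb E\,\mathrm{dist}^2(b_y+A_yG,F_y)\le CL^4r^2+2.\tag{3.4}$$

*Step 1: replacing $F_y$ by $F$.* Let $|x-\mu|\le M$, $|z|\le M$ and $z\in\partial_{2d}V(x)$. Then
$$V^{[M]}\ge V(x)-2d+\langle z,\cdot-x\rangle,\qquad V^{[M]}(\mu)\le V(x)+M^2 .$$
Since $2d\le M^2$, it follows that $V^{[M]}$ is finite and that $z\in F$.

As $m$ is $1$-Lipschitz, $|m(y)-\mu|\le r+\sqrt d+|\xi|$. Consider the event on which $|\xi|$ and $|G|$ are both at most $5\sqrt d$. There, $m(y)-\mu$, $b_y$ and the projection of $b_y+A_yG$ on $F_y$ all have norm at most $M$. The last two vectors therefore belong to $F$.

Off this event we use the point $b_\mu\in F$, which satisfies $|b_y-b_\mu|\le|\xi|$. By (2.2) and (3.4),
$$\mathbb E\,\mathrm{dist}^2(b_y,F)\le C,\qquad\mathbb E\,\mathrm{dist}^2(b_y+A_yG,F)\le CL^4(1+r^2).\tag{3.5}$$

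*Step 2: averaging over the noise.* We have $b_y-\xi=\mu-m(y)$. The first bound in (3.5) thus gives $D_I(F)\le C(1+r^2)$.

Let $A=\mathbb EA_y$. Since $|\mathbb Eb_y|\le r$, the second bound and Jensen's inequality in $\xi$ give $D_A(F)\le CL^4(1+r^2)$. By Lemma 2.3(1),
$$D_{I+A}(2F)\le CL^4(1+r^2).$$

*Step 3: the trace.* Put $\bar\Sigma=\mathbb E\Sigma(y)$. The function $t\mapsto t^{-1/2}$ is operator convex, so
$$A\succeq(\mathbb EA_y^{-2})^{-1/2},\qquad\text{while}\qquad\mathbb EA_y^{-2}\preceq d^{-2}I+K^2\beta^{-2}\bar\Sigma .$$
By monotonicity of eigenvalues,
$$\beta^2\operatorname{tr}(I+A)^{-2q}\le2+2K^{2q}\beta^{2-2q}\operatorname{tr}\bar\Sigma^q .$$
For $q=1$, we have $\operatorname{tr}\bar\Sigma\le R_1\le r^2$. For $q=2$, Lemma B.2 gives $\beta^{-2}\operatorname{tr}\bar\Sigma^2\le r^2$. Using the matrix $I+A$ in (1.2) ends the proof. ∎

## 4 Attainable risks for low-complexity models

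### 4.1 Characterization at low noise

**Theorem 4.1.** *Let $\beta\in(0,1]$ and $q\in\{1,2\}$.*

1. *For every convex function $J$, there is a family of log-concave priors such that*
$$\rho_q(u)\le C\big(1+\delta_{q,\beta}(\partial J(u))\big)\qquad\text{for all }u\in\mathbb R^d .$$
2. *For every family of log-concave priors, there is a convex function $J$ such that*
$$\delta_{q,\beta}(\partial J(u))\le CL^6\big(1+\rho_q(u)\big)\qquad\text{for all }u\in\mathbb R^d .$$

*Proof.* (1) By Lemma 2.3(1)–(2) and compactness, there is a finite set $\mathcal A$ of matrices $I\preceq A\preceq dI$ such that, for every $F$,
$$\min_{A\in\mathcal A}\{D_A(F)+\beta^2\operatorname{tr}A^{-2q}\}\le C(1+\delta_{q,\beta}(F)).$$
Enumerate $\mathcal A\times\{1,2,\dots\}$ as $(A_i,t_i)_{i\ge1}$, with $t_i$ non-decreasing. Put
$$S_i=\{u:D_{A_i}(\partial J(u))+\beta^2\operatorname{tr}A_i^{-2q}\le t_i\}.$$
These sets are closed, by Lemma 2.3(4) and because the graph of $\partial J$ is closed.

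For small $\sigma$, let $k$ be the largest integer with $34\sigma(d+k^2)\le k^{-2}$. Then $k\to\infty$ as $\sigma\to0$. We take for $\pi_\sigma$ the prior of Theorem 3.3 built from $J^{[k]}$, the matrices $A_i$ with $i\le k$, and
$$\chi_i(x)=\frac1k\sup_{v\in S_i,\ |v|\le k}\big(|x|^2-|x-v|^2\big)-\frac i{k^2}.$$
Indices for which the supremum is over an empty set are omitted. Each $\chi_i$ is a supremum of affine functions with slopes of norm at most $2$.

Fix $u$ with $\partial J(u)\neq\emptyset$, and let $j$ be the first index with $u\in S_j$. Then $t_j\le C(1+\delta_{q,\beta}(\partial J(u)))$. For large $k$,
$$\chi_j(u)-\chi_i(u)\ge\frac{\mathrm{dist}^2(u,S_i)}k+\frac{i-j}{k^2}.$$
This is at least $k^{-2}$ when $i>j$. For the finitely many $i<j$ the distance is positive, so the same bound holds once $k$ is large. Thus (3.3) is satisfied. Theorem 3.3 and Lemma 2.3(3) give $R_q(\pi_\sigma,u)\le Ct_j$ for all small $\sigma$.

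(2) By Lemma 2.2(3), we may replace $\pi_\sigma$ by a prior with a smooth convex potential $V_\sigma$ of bounded Hessian, increasing $R_q^{1/2}$ by at most $1$ on the ball of radius $1/\sigma$. Put $M=\sigma^{-1/3}$. Let $J_\sigma=V_\sigma^{[M]}$ if this function is finite, and $J_\sigma=0$ otherwise.

By (A.5), the graphs of $\partial J_\sigma$ converge along some sequence $\sigma_k\to0$. The limit is cyclically monotone, so it lies in the graph of $\partial J_*$ for some convex $J_*$. This function does not depend on any particular signal.

Fix $u$ with $\rho_q(u)<\infty$, and let $F_k=\partial_{\varepsilon_k}J_{\sigma_k}(u)$ with $\varepsilon_k=3\sigma_k^{1/3}$. For large $k$, Theorem 3.4 applies with $r=\rho_q(u)^{1/2}+2$, and gives
$$\delta_{q,\beta}(2F_k)\le CL^6(1+\rho_q(u)).$$
Since $\varepsilon_k\to0$, the Brøndsted–Rockafellar theorem shows that the outer limit of the $F_k$ lies in $\partial J_*(u)$. By Lemma 2.3(2), nearly optimal matrices for the sets $2F_k$ can be taken in a compact set. Extract a convergent subsequence and apply Lemma 2.3(4). This proves the claim for $J=2J_*$. ∎

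### 4.2 Dependence on the temperature

For a model $\Theta$, define
$$\mathfrak d_0=\inf_J\sup_{u\in\Theta}D_I(\partial J(u)),\qquad\mathfrak d_q=\inf_J\sup_{u\in\Theta}\inf_{A\succ0}\big\{D_A(\partial J(u))+\operatorname{tr}A^{-2q}\big\},$$
where $J$ ranges over convex functions. By (1.1), $\mathfrak d_0$ is the best low-noise risk of a penalized estimator. None of the three numbers depends on $\beta$ or $\sigma$. Put
$$\Psi_q=1+\mathfrak d_0+\beta^{2/(q+1)}\,\mathfrak d_q .$$

**Theorem 4.2.** *Let $\beta\in(0,1]$ and $q\in\{1,2\}$. All infima below are over log-concave priors.*

1. *For every model $\Theta$,*
$$cL^{-6}\,\Psi_q\le1+\inf_{(\pi_\sigma)}\sup_{u\in\Theta}\rho_q(u)\le C\,\Psi_q .$$
2. *Suppose that $\Theta$ lies in a ball of radius $B$, and that its points are at mutual distance at least $\Delta$. If $\sigma\le c\Delta^2/(Bd^3)$, then*
$$cL^{-6}\,\Psi_q\le1+\inf_\pi\max_{u\in\Theta}R_q(\pi,u)\le C\,\Psi_q .$$

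*Proof.* Let $\delta^*=\inf_J\sup_\Theta\delta_{q,\beta}(\partial J(u))$. We first show that
$$\max\big(\mathfrak d_0,\beta^{2/(q+1)}\mathfrak d_q\big)\le\delta^*\le2\big(\mathfrak d_0+\beta^{2/(q+1)}\mathfrak d_q\big).\tag{4.1}$$
If the constraint $A\succeq I$ is relaxed to $A\succ0$, then $\delta^*$ becomes exactly $\beta^{2/(q+1)}\mathfrak d_q$. To see this, multiply both $J$ and $A$ by $\beta^{1/(q+1)}$. Together with $D_A\ge D_I$ for $A\succeq I$, this gives the lower bound.

For the upper bound, let $J_0$ be nearly optimal for $\mathfrak d_0$, and let $J_1$ and $(A_u)$ be nearly optimal for the relaxed problem. Apply Lemma 2.3(1) to $J_0+J_1$ and $I+A_u$.

(1) This follows from (4.1) and Theorem 4.1.

(2) Centre the ball at $0$. Taking $J=0$ shows that $\delta^*\le2d$.

For the upper bound, choose $J$ and matrices $I\preceq A_u\preceq dI$ whose value in (1.2) is at most $\delta^*+3$ at each $u\in\Theta$. By Lemma 2.3(3), we may replace $J$ by $J^{[\Lambda]}$ with $\Lambda=7d^{3/2}$, at the cost of constants. Apply Theorem 3.3 with
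$$\chi_u(x)=\big(|x|^2-|x-u|^2\big)/B .$$
The margin at each $u\in\Theta$ is at least $\Delta^2/B$, so (3.3) holds.

For the lower bound, recall that the flat prior has risk at most $2d$. By Lemma 2.2(3), it suffices to consider smooth potentials $V$ of bounded Hessian with $r^2=\max_\Theta R_q(V,u)\le3d$. Take $M=12d^{3/2}$ and $F_u=\partial_{3\sigma M^2}V^{[M]}(u)$.

Let $J$ be the largest convex function lying below $f=V^{[M]}+|\cdot|^2/B$ on $\Theta$. For $z\in F_u$ and $u'\in\Theta\setminus\{u\}$,
$$f(u')-f(u)-\langle z+2u/B,u'-u\rangle\ge\Delta^2/B-3\sigma M^2\ge0 .$$
Hence $\partial J(u)\supset F_u+2u/B$. The shift has norm at most $2$, so Theorem 3.4, used with the penalty $2J$, gives $\delta^*\le CL^6(1+r^2)$. ∎

The characterization also gives relations between priors that are not apparent from Bayes' formula.

**Corollary 4.3.**

1. *Consider finitely many families of log-concave priors at the same temperature, with low-noise risks $\rho_q^{(i)}$, and positive weights $w_i$ summing to $1$. Then one family of log-concave priors satisfies*
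$$\rho_q\le CL^6\Big(1+\sum_iw_i\rho_q^{(i)}\Big)\quad\text{everywhere}.$$
2. *For every model,*
$$\mathfrak d_1\le2(d\,\mathfrak d_0)^{1/2},\qquad\mathfrak d_2\le5\,\mathfrak d_0^{1/3}\mathfrak d_1^{2/3}.$$

Assertion (1) holds although mixtures of log-concave priors need not be log-concave. By (2), if at $\beta=1$ the best posterior loses a factor $\gamma\ge1$ against penalization, then the best aggregate loses at most $\gamma^{2/3}$, up to logarithms.

*Proof.* (1) Average the penalties given by Theorem 4.1(2), and average their matrices. Use Lemma 2.3(1), the convexity of $A\mapsto\operatorname{tr}A^{-2q}$, and Theorem 4.1(1).

(2) Let $J_0$ be nearly optimal for $\mathfrak d_0$, and let $J_1$ and $(A_u)$ be nearly optimal for $\mathfrak d_1$. The choices $(sJ_0,sI)$ and $(sJ_0+tJ_1,\,sI+tA_u)$ give
$$\mathfrak d_1\le s^2\mathfrak d_0+\frac d{s^2},\qquad\mathfrak d_2\le2s^2\mathfrak d_0+2t^2\mathfrak d_1+\frac{\mathfrak d_1}{s^2t^2}.$$
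Optimize over $s,t>0$. ∎

### 4.3 Applications

#### 4.3.1 Fused Lasso

Here $X=I$, $d=n$ and $J(x)=\lambda\sum_{i<n}|x_{i+1}-x_i|$.

**Corollary 4.4.** *Let $\beta=1$ and $\lambda\ge1$. There is a log-concave prior $\pi$, depending only on $(n,\sigma,\lambda)$, with the following property. If $u$ has constant pieces of lengths $\ell_1,\dots,\ell_k$, and all its jumps have size at least $340\,\sigma\lambda^2n^{3/2}$, then*
$$R_1(\pi,u)\le CL^4\Big(\frac n{\lambda^2}+\lambda^2\sum_{j=1}^k\frac1{\ell_j}\Big).$$
*In particular, if $\lambda^2=n/k$ and every $\ell_j\ge n/(2k)$, then $R_1(\pi,u)\le CkL^4$.*

For the penalized estimator, rates of this kind are known without a condition on the jump sizes [10, 19]. Here they hold for an entire log-concave posterior. The square-root profile in the proof is of the type used in [19].

*Proof.* The set $\partial J(u)$ is a product over the pieces of $u$. On a piece of length $\ell$, the factor is
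$$F=\{(p_{i-1}-p_i)_{1\le i\le\ell}:\ p_0=\alpha,\ p_\ell=\alpha',\ |p_i|\le\lambda\},$$
for some $\alpha,\alpha'\in\{0,\pm\lambda\}$.

*A central point.* Put $\tau_i=\min(i,\ell-i)$ and
$$p_i^0=\alpha\big(1-\sqrt{2i/\ell}\big)_++\alpha'\big(1-\sqrt{2(\ell-i)/\ell}\big)_+ .$$
This defines a point $z^0\in F$ with $|z^0|^2\le C\lambda^2L/\ell$. Its slack satisfies $\lambda-|p^0_i|\ge\lambda\sqrt{2\tau_i/\ell}$.

*A metric.* Let $Q'=\sum_T\mathbf 1_T\mathbf 1_T^\top/\max T$, where $T$ runs over the dyadic intervals contained in $\{1,\dots,\ell\}$. Let $Q$ be the sum of $Q'$ and its mirror image. Then $Q\succeq I/\ell$ and $\operatorname{tr}Q\le CL^2$.

The interval $\{1,\dots,i\}$ is a disjoint union of at most $CL$ dyadic intervals with $\max T\le i$. By Cauchy–Schwarz, $\mathbf 1_{[1,i]}\mathbf 1_{[1,i]}^\top\preceq CLi\,Q$, that is,
$$|Q^{-1/2}\mathbf 1_{[1,i]}|^2\le CLi .$$
The same holds from the other end of the piece.

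Take $A=aQ^{-1/2}$ with $a=c\lambda/(L\sqrt\ell)$. Let $z'$ be $AG$ minus its average. The $i$-th partial sum of $z'$ has standard deviation at most $Ca\sqrt{L\tau_i}$. If $c$ is small, then with probability at least $1-n^{-4}$ all these sums stay within the slack, and so $z^0+z'\in F$. Otherwise we use the point $z^0$ and the bound $|AG|\le a\sqrt\ell\,|G|$. Since $\mathbb E|AG-z'|^2\le Ca^2L$, we obtain
$$D_A(F)\le C\lambda^2L/\ell,\qquad\operatorname{tr}A^{-2}\le CL^4\ell/\lambda^2 .$$
Replacing $A$ by $A\vee1$ changes $D_A(F)^{1/2}$ by at most $(\operatorname{tr}A^{-2})^{1/2}$. Assembling these blocks gives a matrix $A_S\succeq I$ that depends only on the jump set $S$.

*The prior.* Apply Theorem 3.3 to all $S\subset\{1,\dots,n-1\}$, with $\Lambda=2\lambda\sqrt n$ and
$$\chi_S(x)=n^{-1/2}\sum_{i\in S}\big(|x_{i+1}-x_i|-\eta\big),\qquad\eta=170\,\sigma\lambda^2n^{3/2}.$$
At $u$, the true jump set has margin at least $\eta/\sqrt n\ge34\sigma(n+\Lambda^2)$. Summing the bounds over the pieces gives the result. ∎

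**Remark 4.5.** A single matrix would not suffice here, whatever the penalty. Suppose that $D_A(\partial J(u_j))+\operatorname{tr}A^{-2}\le r^2$ for all steps $u_j=\mathbf 1_{[1,j]}$ with $n/4\le j\le3n/4$.

By monotonicity, $\partial J(u_{j-1})$ and $\partial J(u_j)$ are separated by a hyperplane normal to $e_j$. This forces $|Ae_j|^2\le2r^2$. Since $\operatorname{tr}A^{-2}\ge\sum_j|Ae_j|^{-2}$, we get $r^2\ge c\sqrt n$ for $n\ge4$.

#### 4.3.2 Lasso, nuclear norm and other symmetric models

Under enough symmetry one matrix does suffice, and the result is uniform at every noise level.

**Corollary 4.6.** *Let $\Theta\ni0$ be a cone invariant under a compact group of orthogonal maps acting irreducibly. Put $w=\mathbb E\sup_{v\in\Theta,|v|\le1}\langle G,v\rangle$. Suppose that some convex $J_0$ satisfies $\sup_\Theta D_I(\partial J_0(u))\le C_0w^2$. Then, for every $\sigma$, the quantity $1+\inf_\pi\sup_\Theta R_q$ lies between $cL^{-6}$ and $C(1+C_0)$ times*
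$$1+w^2+(\beta^2d)^{1/(q+1)}w^{2q/(q+1)} .$$

For $X=I$, the assumption holds with a universal $C_0$ for $s$-sparse vectors, where $w^2\asymp s\log(ed/s)$. It also holds for $p_1\times p_2$ matrices of rank at most $s$, where $w^2\asymp s(p_1+p_2)$; see [8, 20].

*Proof.* For the upper bound, use Theorem 3.1 with $(aJ_0,aI)$ and optimize over $a\ge1$.

For the lower bound, dilate a given prior to obtain a family with the same maximal risk on $\Theta$ at every noise level. By Theorem 4.2(1), it remains to bound $\mathfrak d_0$ and $\mathfrak d_q$ from below.

Suppose that $J$ witnesses $\mathfrak d_q<r^2$, with matrix $A$ at $0$. For $v\in\Theta$, the set $\partial J(v)$ has an element of norm at most $r$. By monotonicity, $\langle z,v\rangle\le r|v|$ for all $z\in\partial J(0)$. Hence
$$\mathbb E\sup_{v\in\Theta,|v|\le1}\langle AG,v\rangle\le2r .$$
The left side and $\operatorname{tr}A^{-2q}$ are convex in $A$ and invariant under conjugation by the group. Averaging $A$ over the group gives a scalar matrix $aI$ with $aw\le2r$ and $da^{-2q}\le r^2$. Thus $r^{2(q+1)}\ge d(w/2)^{2q}$. The same argument with $A=I$ gives $\mathfrak d_0\ge w^2/4$. ∎

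### 4.4 Discussion of optimality

The limit in Theorem 4.1 is pointwise in the signal. At a fixed noise level, we have determined the best worst-case risk for the finite models of Theorem 4.2(2) and the cones of Corollary 4.6. For an arbitrary cone, the dilation argument above gives the lower bound of Theorem 4.2(1) at every noise level, but we do not prove a matching uniform upper bound.

We have not optimized the power of the logarithm. The maximum in Theorem 3.3 may have exponentially many terms, and we make no claim about its computational cost.

## Appendix A. Pre-requisites from convex analysis and probability

**(A.1) Transport inequality.** Let $\nu_0\propto e^{-U}$, with $U-\frac12|\cdot|_H^2$ convex and $H\succeq0$. Let $\nu$ have a finite second moment, and let $(Z_0,Z)$ be the $W_2$-optimal coupling of $(\nu_0,\nu)$. Then
$$\tfrac12\mathbb E|Z-Z_0|_H^2\le\mathrm{KL}(\nu\|\nu_0).$$
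This form of Talagrand's inequality follows from displacement convexity of the entropy [18]. Indeed, the law $\nu_t$ of $(1-t)Z_0+tZ$ satisfies
$$0\le\mathrm{KL}(\nu_t\|\nu_0)\le t\,\mathrm{KL}(\nu\|\nu_0)-\tfrac12t(1-t)\mathbb E|Z-Z_0|_H^2 .$$
Divide by $t$ and let $t\to0$.

**(A.2) Brascamp–Lieb inequality** [5]. For $\sigma=1$ and any log-concave prior, $\operatorname{Var}_{\pi_y}f\le\beta\int|\nabla f|^2d\pi_y$.

**(A.3) Gaussian comparison.** Let $N,N'$ be centred Gaussian vectors with $\operatorname{Cov}N\preceq\operatorname{Cov}N'$. By Jensen's inequality, $\mathbb Ef(N)\le\mathbb Ef(N')$ for every convex $f$.

**(A.4) Log-concave comparison.** There is $\kappa\le CL$ such that, for every isotropic log-concave vector $Y$ in $\mathbb R^d$ and every finite non-negative sublinear function $h$,
$$\mathbb Eh(Y)\le\tfrac\kappa2\,\mathbb Eh(G).$$
For norms, Eldan and Lehec [12, Theorem 1] prove this with the factor $C\tau_d\sqrt{\log d}$. Here $\tau_d$ is the supremum of $\|\mathbb E\langle Y,\theta\rangle YY^\top\|_F$ over such $Y$ and over unit vectors $\theta$. Klartag's bound $C\log d$ on the Poincaré constant [14], applied to quadratic forms, gives $\tau_d\le C\sqrt{\log d}$. For general $h$, use the norm $h(x)+h(-x)+\varepsilon|x|$ and let $\varepsilon\to0$.

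**(A.5) Subdifferentials.** We use three standard facts.

- Every sequence of closed subsets of a Euclidean space has a subsequence converging in the Painlevé–Kuratowski sense, possibly to the empty set [22, Theorem 4.18].
- Every cyclically monotone set lies in the graph of the subdifferential of a proper closed convex function [21, Theorem 24.8].
- If $z\in\partial_\varepsilon f(x)$, then there are $x'$ and $z'\in\partial f(x')$ with $|x-x'|\le\sqrt\varepsilon$ and $|z-z'|\le\sqrt\varepsilon$ (Brøndsted–Rockafellar [6]).

## Appendix B. Gaussian vectors in an approximate subdifferential

Here $\sigma=1$, and $V$ is smooth and convex with bounded Hessian. We take $\kappa$ from (A.4) and put $K=12\kappa(1+\sqrt{24\pi\log d})$.

**Proposition B.1.** *Fix $y$. Let $m=m(y)$, $\Sigma=\Sigma(y)$, $b=y-m$, $F=\partial_{2d}V(m)$ and $A=(\beta K^{-1}\Sigma^{-1/2})\wedge d$. Then $b\in F$ and*
$$\mathbb E\,\mathrm{dist}^2(b+AG,F)\le\kappa^4\beta^{-1}\operatorname{tr}\Sigma^2+2 .$$

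*Proof.* Let $Z\sim\pi_y$. Integration by parts gives $\mathbb E\nabla V(Z)=b$. It also gives, for every smooth field $v$ with bounded derivative,
$$\mathbb E\langle\nabla V(Z)-b,v(Z)\rangle=\beta\,\mathbb E\operatorname{div}v(Z)-\mathbb E\langle Z-m,v(Z)\rangle.\tag{B.1}$$

*Step 1: the gauge of $\nabla V(Z)-b$.* The function $g(z)=V(m)+V^*(z)-\langle z,m\rangle$ is convex and non-negative, and $F=\{g\le2d\}$. We have
$$g(\nabla V(Z))=V(m)-V(Z)+\langle\nabla V(Z),Z-m\rangle .$$
Jensen's inequality and (B.1) with $v(x)=x-m$ give $g(b)\le\mathbb Eg(\nabla V(Z))\le d$. In particular, $b\in F$.

Let $s=\kappa^2(\beta^{-1}\operatorname{tr}\Sigma^2)^{1/2}$, and let $h$ be the gauge of the closed $s$-neighbourhood of $F-b$. Then $h\le|\cdot|/s$. By convexity of $g$, we have $b+t(z-b)\in F$ for $t=(1+g(z)/d)^{-1}$. Hence $h(z-b)\le1+g(z)/d$, and
$$\mathbb Eh(\nabla V(Z)-b)\le2.\tag{B.2}$$

*Step 2: the gauge of a Gaussian vector.* Put $a=\mathbb Eh(\Sigma^{-1/2}G)$ and $N=\kappa\Sigma^{-1/2}G$. We apply (B.1) to
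$$v(x)=\mathbb E\,\nabla h\big(\Sigma^{-1}(x-m)+N\big).$$
This field is smooth with bounded derivative. By sublinearity, $\langle z,v(x)\rangle\le h(z)$ for all $x$ and $z$. So (B.1) and (B.2) give
$$\beta\,\mathbb E\operatorname{div}v(Z)\le2+\mathbb Eh(Z-m).\tag{B.3}$$

We first bound the left side. Let $Y=\Sigma^{-1}(Z-m)$. Gaussian integration by parts and the convexity of $h$ yield
$$\kappa^2\,\mathbb E\operatorname{div}v(Z)=\mathbb E\langle N,\nabla h(Y+N)\rangle\ge\mathbb Eh(Y+N)-\mathbb Eh(Y).$$
By Jensen's inequality, the first term is at least $\kappa a$. Since $\Sigma^{1/2}Y$ is isotropic and log-concave, (A.4) bounds the second by $\kappa a/2$. Thus
$$\mathbb E\operatorname{div}v(Z)\ge\frac a{2\kappa}.$$

For the right side, let $P$ be the spectral projector of $\Sigma$ on the eigenvalues at most $t_0=\beta/(2\kappa^2)$. Then $P\Sigma\preceq t_0^2\Sigma^{-1}$ and $\operatorname{tr}((I-P)\Sigma)\le t_0^{-1}\operatorname{tr}\Sigma^2$. By (A.4) and (A.3),
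$$\mathbb Eh(Z-m)\le\frac\kappa2\,\mathbb Eh(\Sigma^{1/2}G)\le\frac\kappa2\Big(t_0a+\frac{(t_0^{-1}\operatorname{tr}\Sigma^2)^{1/2}}s\Big)\le\frac{\beta a}{4\kappa}+1 .$$
Inserting both bounds into (B.3) gives $\beta a\le12\kappa$.

*Step 3: concentration.* By (A.3), $\mathbb Eh(AG)\le12\kappa/K$. A non-negative sublinear function dominates $\langle z,\cdot\rangle_+$ for each of its subgradients $z$. Its Lipschitz constant is therefore at most $\sqrt{2\pi}$ times its Gaussian mean. Gaussian concentration and the choice of $K$ give
$$\mathbb P(h(AG)>1)\le d^{-6}.$$
When $h(AG)\le1$, we have $\mathrm{dist}(b+AG,F)\le s$. Otherwise the distance is at most $d|G|$, which contributes at most $d^2\cdot\sqrt3\,d\cdot d^{-3}\le2$ to the expectation. ∎

The last lemma reverses the Gaussian Poincaré inequality for posterior means. Its estimate of third moments is of a kind used in stochastic localization [13, 15].

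**Lemma B.2.** *For $y=\mu+\xi$,*
$$\operatorname{tr}\big[(\mathbb E\Sigma(y))^2\big]\le\beta^2R_2(V,\mu),\qquad\mathbb E\operatorname{tr}\big[\Sigma(y)^2\big]\le13\beta R_2(V,\mu).$$

*Proof.* Fix $y$, and work in an eigenbasis of $\Sigma$, with eigenvalues $a_1\ge\dots\ge a_d$. Let $\bar Z=Z-m$ and $T_{ijk}=\mathbb E\bar Z_i\bar Z_j\bar Z_k$. Let $B_i$ be the matrix with entries $T_{ijk}$ for $j,k\ge i$, and zero elsewhere. By Cauchy–Schwarz and (A.2),
$$\|B_i\|_F^2=\mathbb E\,\bar Z_i\langle B_i\bar Z,\bar Z\rangle\le\sqrt{a_i}\,\big(4\beta\operatorname{tr}(B_i\Sigma B_i)\big)^{1/2}\le2\sqrt\beta\,a_i\|B_i\|_F .$$
Since $T$ is symmetric,
$$\|T\|_F^2\le3\sum_i\|B_i\|_F^2\le12\beta\operatorname{tr}\Sigma^2 .$$
As $\nabla m=\Sigma/\beta$ and $\nabla^2m=T/\beta^2$, this reads
$$\|\nabla^2m\|_F^2\le\frac{12}\beta\|\nabla m\|_F^2.\tag{B.4}$$

For $k\ge1$, let $c_k$ be the squared norm of the $k$-th Hermite component of $\xi\mapsto m(\mu+\xi)$. Then $\sum_kc_k\le R_2$ and $c_1=\|\mathbb E\nabla m\|_F^2$. This proves the first claim.

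Next, let $S=\mathbb E\|\nabla m\|_F^2=\sum_kkc_k$, which is finite by Lemma 2.2(1). By (B.4), $\sum_kk(k-1)c_k\le12S/\beta$. Hence
$$S^2\le\Big(\sum_kc_k\Big)\Big(\sum_kk^2c_k\Big)\le R_2\Big(1+\frac{12}\beta\Big)S .$$
So $S\le13R_2/\beta$, which is the second claim. ∎

## References

[1] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. arXiv:2112.05679.

[2] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[3] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[4] A. Bhattacharya, D. Dunson, D. Pati and N. Pillai. Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

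[6] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 1965.

[7] I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.*, 2015.

[8] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[9] A. Dalalyan, E. Grappin and Q. Paris. On the exponentially weighted aggregate with the Laplace prior. arXiv:1611.08483.

[10] A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.

[11] A. Durmus, É. Moulines and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM J. Imaging Sci.*, 2018.

[12] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014. arXiv:1306.3696.

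[13] Q. Guan. A note on Bourgain's slicing problem. Preprint, 2024.

[14] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[15] B. Klartag and J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geom. Funct. Anal.*, 2022.

[16] M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems*, 2004.

[17] T. D. Luu, J. Fadili and C. Chesneau. Sharp oracle inequalities for low-complexity priors. arXiv preprint, 2017.

[18] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[19] F. Ortelli and S. van de Geer. Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.*, 2021.

[20] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

[21] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

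[22] R. T. Rockafellar and R. Wets. *Variational Analysis*. Springer, 1998.

[23] Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
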